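# On the Nonexistence of Minimal Metric Selections for Lower Semicontinuous Metric Projections

Claude

*Autonomous unpublished manuscript*

Shunmugaraj and Pai showed that a closed subspace of a reflexive Banach space with lower semicontinuous metric projection admits, for each $\varepsilon>0$, a continuous choice of best approximations whose norms are within $\varepsilon$ of the least possible. We show that $\varepsilon=0$ cannot be reached even when *all* closed subspaces have lower semicontinuous metric projections: every infinite dimensional proper closed subspace of a reflexive space becomes a counterexample after an arbitrarily small change of norm. The unit ball of any such example must have faces of arbitrarily large finite codimension. We also characterize the Banach spaces in which every closed convex set with property (P) admits a minimal metric selection, and prove that the validity of the theorem of Shunmugaraj and Pai for all equivalent norms characterizes reflexivity.

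## 1. Introduction

When best approximations are not unique it is natural to prefer one of least norm, and to ask whether this choice can be made continuously. Without the requirement on the norm, the standard sufficient condition is lower semicontinuity of the metric projection (cf., e.g., [4, 8, 9]). Brown [1] characterized, by his property (P), the spaces in which this condition holds for all finite dimensional subspaces. Wegmann [15] extended the sufficiency to approximatively compact convex sets with an analogous property.

For infinite dimensional subspaces property (P) is not enough, even in a rotund reflexive space [2]. Continuity of all metric projections in such spaces was studied by Oshman [10] and was tied to the Kadec–Klee property by Vlasov [14]. Polyhedral spaces are treated in [5]. For selections of minimal norm of general multifunctions, when the norm is locally uniformly rotund, one may consult the survey [6].

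Minimal and $\varepsilon$-approximate minimal metric selections were studied by Shunmugaraj and Pai [12], who obtained two existence theorems. By the first [12, Theorem 5.1], a closed subspace of a reflexive space has a lower semicontinuous metric projection if and only if it has an $\varepsilon$-approximate minimal metric selection for every $\varepsilon>0$. By the second [12, Theorem 5.4 and Remark 5.5], an approximatively compact convex set with property (P), in a space with property (P), has a minimal metric selection. Together with Brown's theorem, this shows that in a finite dimensional space lower semicontinuity for all subspaces yields exact minimal selections for all subspaces.

We determine how far these results can be improved in three directions. Section 3 shows that the last statement fails in every infinite dimensional reflexive space, after a renorming built from nested square roots. Section 4 gives a general construction of subspaces without any metric selection. This shows that the infinite nesting in Section 3 cannot be avoided, and it identifies exactly the spaces in which approximative compactness can be deleted from the second existence theorem. Section 5 shows that, without reflexivity of the space, the first theorem holds for a given subspace under all equivalent norms precisely when the subspace is reflexive or has codimension at most one.

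## 2. Preliminaries

Throughout, $X$ is a real Banach space with origin $\theta$, closed unit ball $U$ and unit sphere $S$. We write $CC(X)$ for its nonempty closed convex subsets. For $C\in CC(X)$ and $\varepsilon\ge0$ put
$$P(x;C)=\{y\in C:\|x-y\|=d(x;C)\},\qquad m(x)=d(\theta;P(x;C)),$$
$$P^\varepsilon(x;C)=\{y\in P(x;C):\|y\|\le m(x)+\varepsilon\}.$$
Continuous selections of $P(\cdot;C)$, $P^\varepsilon(\cdot;C)$ and $P^0(\cdot;C)$ are called *metric selections*, *$\varepsilon$-approximate minimal metric selections* and *minimal metric selections*, respectively. A lower semicontinuous (l.s.c.) multifunction is understood to have nonempty values.

A point $u\in S$ is an *$H$-point* if every sequence in $U$ converging weakly to $u$ converges in norm. We write $X\in(H)$ if all points of $S$ are $H$-points, $X\in(R)$ if $X$ is rotund, and $X\in(R_f)$ if $X$ is reflexive.

We write $X\in(P)$ if, whenever $\|x+v\|\le\|x\|$, there is $\varepsilon>0$ such that $\|z+\varepsilon v\|\le\|z\|$ for all $z$ near $x$. A set $K\in CC(X)$ has *property (P)* if, whenever $x,x+v\in K$, there is $\varepsilon>0$ such that $z+\varepsilon v\in K$ for all $z\in K$ near $x$. Closed subspaces, closed intervals of $\mathbb R$ and rotund balls have this property.

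We use the following known results.

- An l.s.c. multifunction from a metric space to $CC(X)$ has a continuous selection (Michael [9]).
- $X\in(P)$ if and only if $P(\cdot;C)$ is l.s.c. for every finite dimensional subspace $C$ (Brown [1]).
- $X\in(R_f)$ if and only if every element of $X^*$ attains its norm, that is, every closed hyperplane is proximinal (James [7]).
- A reflexive space has an equivalent locally uniformly rotund norm (Troyanski [13]).

If a closed subspace $C$ has a minimal metric selection $f$, then $P(\cdot;C)$ is l.s.c. (cf. [8]). Indeed, for $y\in P(x;C)$ the metric selection $z\mapsto y+f(z-y)$ takes the value $y$ at $x$. We also use repeatedly that the distance from a weakly null sequence to a closed subspace of finite codimension tends to zero.

The next two lemmas isolate the iteration used in the proof of [12, Theorem 5.3].

**Lemma 2.1.** *A set $K\in CC(X)$ has property (P) if and only if, whenever $a,b,a_n\in K$, $a_n\to a$ and $0<\lambda<1$, we have $a_n+\lambda(b-a)\in K$ eventually.*

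*Proof.* Sufficiency follows by taking $\lambda=1/2$. For necessity, the numbers $\lambda\in[0,1]$ for which the conclusion holds form an interval containing $0$. Suppose its supremum $\mu$ is less than $1$. Choose $\lambda_n\to\mu$ with $a_n+\lambda_n(b-a)\in K$. Property (P) at $a+\mu(b-a)$ gives $\varepsilon>0$ such that $a_n+(\lambda_n+\varepsilon)(b-a)\in K$ eventually. By convexity this contradicts the definition of $\mu$. ∎

Thus property (P) passes to finite intersections and to inverse images under continuous affine maps. Clearly $U$ has property (P) if $X\in(P)$. Conversely, if $U$ has property (P), then for $0<\lambda<1$,
$$z_n\to z,\quad \|z+v\|\le\|z\|\quad\Longrightarrow\quad\|z_n+\lambda v\|\le\|z_n\|\ \text{ eventually}. \tag{2.1}$$
For $z=\theta$ this is trivial. Otherwise apply the lemma to $z_n/\|z_n\|$ with a number in $(\lambda,1)$. Hence $X\in(P)$ if and only if $U$ has property (P).

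**Lemma 2.2.** *Let $X\in(P)$, let $C\in CC(X)$ have property (P), and let $\Gamma$ be $P(\cdot;C)$ or $P^0(\cdot;C)$. Suppose that whenever $x_n\to x$ there are, along a subsequence, points $y_n\in\Gamma(x_n)$ converging to some $y\in\Gamma(x)$. Then $\Gamma$ is l.s.c.*

*Proof.* Let $y'\in\Gamma(x)$ and $0<\lambda<1$. By Lemma 2.1 and (2.1), $y_n+\lambda(y'-y)\in\Gamma(x_n)$ eventually. Hence $d(y';\Gamma(x_n))\to0$ along the subsequence. Since the original sequence was arbitrary, $\Gamma$ is l.s.c. ∎

## 3. A Renorming by Nested Radicals

Let $\ell_j\in X^*$ satisfy $\|\ell_j\|\le Mj$ for $j\ge1$, and let $A>0$. Starting from $K_0=X$ and $\sigma_0=0$, define
$$K_j=\{x\in K_{j-1}:\ell_j(x)+\sigma_{j-1}(x)\ge0\},\qquad \sigma_j=2\sigma_{j-1}+A\sqrt{\ell_j+\sigma_{j-1}}\ \text{ on }K_j.$$
By induction, $K_j$ is closed and convex, and $\sigma_j$ is continuous, concave and nonnegative on $K_j$. Both membership in $K_j$ and the value of $\sigma_j$ depend only on $\ell_1,\dots,\ell_j$. Put
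$$K=\bigcap_jK_j,\qquad N=\bigcap_j\ker\ell_j .$$
Call $v\notin N$ *positive* if its first nonzero value $\ell_i(v)$ is positive. Then $N\subset K=K+N$, and every element of $K\setminus N$ is positive.

**Lemma 3.1.** (1) *If $v$ is positive, then $sv\in K$ for all small $s>0$.*

(2) *If $A^2\ell_1(x)>4M^2\|x\|^2$, then $x\in\operatorname{int}K$.*

(3) *Each $x\in K\setminus N$ has a neighborhood on which $K$ coincides with some $K_j$.*

(4) *The sets $K_j$ and $K$ have property (P).*

*Proof.* Since $\sigma_n\ge2\sigma_{n-1}$ on $K_n$, induction on $n$ shows that, for $i\le j$,
$$x\in K_j,\quad 2^{\,n-1-i}\sigma_i(x)\ge Mn\|x\|\ \text{ for all }n>j\quad\Longrightarrow\quad x\in K. \tag{3.1}$$

For (1), let $i$ be the first index with $\ell_i(v)\neq0$. Then $sv\in K_i$ and $\sigma_i(sv)=A\sqrt{s\ell_i(v)}$, so (3.1) applies with $j=i$ when $s$ is small.

For (2), use (3.1) with $i=j=1$, and note that the hypothesis defines an open set.

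For (3), choose $i$ with $\sigma_i(x)>0$ and a bounded neighborhood $V$ of $x$ such that $\sigma_i\ge\sigma_i(x)/2$ on $K_i\cap V$. For large $j$, (3.1) applies to every point of $K_j\cap V$.

For (4), let $a,b,a_n\in K_j$, $a_n\to a$ and $0<\lambda<1$. Put $c=a+\lambda(b-a)$ and $c_n=a_n+\lambda(b-a)$. If $\ell_1,\dots,\ell_j$ vanish at $b-a$, then $c_n\in K_j$. Otherwise let $i\le j$ be the first index with $\ell_i(a)\ne\ell_i(b)$, so that $c_n\in K_{i-1}$.

The function $\ell_i+\sigma_{i-1}$ is affine, nonnegative and nonconstant on $[a,b]$. Hence it is positive at $c$, and
$$\sigma_i(c)>(1-\lambda)\sigma_i(a)+\lambda\sigma_i(b).$$
This strict inequality passes successively to $\sigma_{i+1},\dots,\sigma_j$. Therefore $\ell_k(c)+\sigma_{k-1}(c)>0$ for $i\le k\le j$. By continuity and induction on $k$, $c_n\in K_j$ eventually.

Now let $a,b,a_n\in K$. If $c\notin N$, then $c_n\in K$ eventually by (3) and the preceding case. If $c\in N$, neither $a$ nor $b$ can be positive, so $b-a\in N$ and $c_n\in K$. ∎

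Our principal example combines two sets of this type, sheared in opposite directions.

**Theorem 3.2.** *Let $X\in(R_f)$, let $C\neq X$ be an infinite dimensional closed subspace, and let $\delta>0$. There is a norm $\|\cdot\|'$ with $\|x\|\le\|x\|'\le(1+\delta)\|x\|$ for which*

(1) *$P(\cdot;D)$ is l.s.c. for every closed subspace $D$ of $X$;*

(2) *$C$ has no minimal metric selection.*

*Proof.* Adding a small multiple of a locally uniformly rotund norm to the given one, and decreasing $\delta$, we may assume $X\in(R)\cap(H)$. Put $\gamma=1+\delta$.

*Step 1: The norm.* Choose $t\in X^*$ vanishing on $C$, and $p\in X$, such that
$$t(p)=1,\qquad\|p\|<1,\qquad\|t\|<\gamma.$$
Choose $e_1\in C$ and $e_1^*\in X^*$ such that
$$e_1^*(e_1)=1,\qquad\|e_1\|<1,\qquad\|e_1^*\|<1/\|p\|<\gamma.$$
Changing both signs if necessary, we have $-1<e_1^*(p)\le0$.

Take a normalized basic sequence $e_2,e_3,\dots$ in $C\cap\ker e_1^*$. Its closed span forms a topological direct sum with $\mathbb Re_1$ and $\mathbb Rp$. Its coefficient functionals therefore extend to a bounded sequence $e_2^*,e_3^*,\dots$ in $X^*$ vanishing at $e_1$ and $p$. Put
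$$\ell_j^\pm=e_j^*\quad(3\nmid j),\qquad \ell^\pm_{3k+3}=e^*_{3k+3}\pm k\,e^*_{3k+1}\quad(k\ge0).$$
Then $\|\ell_j^\pm\|\le Mj$, where $M=\sup_j\|e_j^*\|$.

Let $K^+$ and $K^-$ be the corresponding sets, with a common constant $A$ to be chosen. Both sequences have the same kernel $N$ and the same positive vectors as $\langle e_j^*\rangle$. The ray through $e_1$ lies in $K^\pm$, so Lemma 3.1(2) and convexity give
$$se_1+N\subset\operatorname{int}K^\pm\qquad(s>0). \tag{3.2}$$

Fix $\alpha$ with $\alpha(1-\|t\|/\gamma)>2$, and let $Lx=x-t(x)(p+\alpha e_1)$. Let $B$ be the set of all $x\in U$ with $|t(x)|\le1$ such that
$$e_1+x\in K^-,\qquad \alpha e_1+Lx\in K^+,\qquad e_1-x\in K^-,\qquad \alpha e_1-Lx\in K^+. \tag{3.3}$$
This set is closed, convex and symmetric. For $\|x\|\le1/\gamma$ we have $|t(x)|<1$, the four vectors in (3.3) are bounded, and
$$e_1^*(e_1\pm x)\ge1-\|e_1^*\|/\gamma>0,\qquad e_1^*(\alpha e_1\pm Lx)\ge\alpha(1-\|t\|/\gamma)-2>0.$$
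By Lemma 3.1(2) we can fix $A$ so large that $\gamma^{-1}U\subset B\subset U$. Let $\|\cdot\|'$ be the norm with unit ball $B$. By Lemma 3.1(4) and the rotundity of $U$, the set $B$ has property (P). For the rest of the proof, distances and metric projections refer to $\|\cdot\|'$.

*Step 2: The local structure of $B$.* Let $D$ be a closed subspace and let $u\in B$, $\|u\|<1$. We claim that there are a point $u'\in B\cap(u+D)$, a closed subspace $D_0$ of finite codimension in $D$, and a closed convex set $B'\supset B$ with property (P), such that
$$B'+D_0=B'\quad\text{and}\quad B'\text{ coincides with }B\text{ near }u'. \tag{3.4}$$

Put $D_1=D\cap\ker t\cap\ker e_1^*$, and note that $L$ is the identity on $D_1$. If $D_1\subset N$, take $u'=u$ and $D_0=D_1$, and obtain $B'$ by dropping the condition $x\in U$.

Otherwise $D_1$ contains a positive vector $v$. It suffices to find $u'\in B\cap(u+D)$ with $\|u'\|<1$ for which none of the four vectors in (3.3) lies in $N$. By Lemma 3.1(3), we then obtain $B'$ by dropping the condition $x\in U$ and replacing $K^\pm$ by $K_j^\pm$ for a large $j$, and we take $D_0=D_1\cap\bigcap_{i\le j}\ker e_i^*$.

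Suppose that $u$ itself does not qualify. By symmetry we may assume that $e_1+u$ or $\alpha e_1+Lu$ lies in $N$. Then $e_j^*(u)=0$ for all $j\ge2$, so all four vectors lie in $[0,\infty)e_1+N$. By (3.2), each is either in $N$ or interior to its set $K^\pm$.

The sum of one of the first two vectors and one of the last two is
$$2e_1,\qquad2\alpha e_1,\qquad\text{or}\qquad(1+\alpha)e_1\pm t(u)(p+\alpha e_1).$$
Since $0<\alpha+e_1^*(p)\le\alpha$, the functional $e_1^*$ is positive on every such sum. Hence the last two vectors are both interior points. Now take $u'=u+sv$ with $s>0$ small. The interior points remain interior and outside $N$, while the vectors in $N$ move into $K^\pm\setminus N$ by Lemma 3.1(1). This proves the claim.

*Step 3: Proof of (1).* We verify the hypothesis of Lemma 2.2. Let $x_n\to x$. The case $x\in D$ is trivial, so assume $d_n=d(x_n;D)\to d>0$. Choose $y_n\in P(x_n;D)$. Along a subsequence, $y_n$ converges weakly to some $y\in P(x;D)$. Then $u_n=(x_n-y_n)/d_n\in B$ converges weakly to $u=(x-y)/d\in B$.

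If $\|u\|=1$, then $u_n\to u$ in norm, since $B\subset U$ and $X\in(H)$. Thus $y_n\to y$.

If $\|u\|<1$, take $u',D_0,B'$ as in (3.4). There are $g_n\in D_0$ with $y_n-g_n\to y$ in norm. The points $u_n+g_n/d_n$ belong to $B'$ and converge to $u$. Fix $\lambda<1$ sufficiently close to $1$. By Lemma 2.1 and (3.4),
$$v_n=u_n+g_n/d_n+\lambda(u'-u)\in B\quad\text{eventually}.$$
Since $v_n\in x_n/d_n+D$, the points $x_n-d_nv_n$ then belong to $P(x_n;D)$. They converge, necessarily to a point of $P(x;D)$. This proves (1).

*Step 4: Proof of (2).* For $a,b\in C$, the second and first conditions in (3.3) give
$$p+a\in B\ \Longrightarrow\ a\in K^+,\qquad\quad -e_1+b\in B\ \Longrightarrow\ b\in K^-. \tag{3.5}$$
At $x=p$ the other three vectors in (3.3) are $e_1\pm p$ and $2\alpha e_1$. At $x=-e_1$ they are $2e_1$ and $(\alpha\pm1)e_1$. All are interior points by (3.2). Since $\|p\|,\|e_1\|<1$, there is $\eta>0$ such that both implications in (3.5) can be reversed when $\|a\|,\|b\|\le2\eta$.

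For $k\ge1$ put $s_k=\eta/k$ and
$$h_k=s_ke_{3k+1}-A\sqrt{s_k}\,e_{3k+2}-2A\sqrt{s_k}\,e_{3k+3},\qquad x_k=p-e_1+2h_k.$$
Then $x_k\to p-e_1$. Let $a_k=h_k-\eta e_{3k+3}$ and $b_k=h_k+\eta e_{3k+3}$. The values $\ell_j^+(a_k)=\ell_j^-(b_k)$ are
$$s_k,\quad-A\sqrt{s_k},\quad-2A\sqrt{s_k}\qquad\text{for }j=3k+1,\ 3k+2,\ 3k+3,$$
and zero otherwise. The recursion gives $\sigma_{3k+1}=A\sqrt{s_k}$ and $\sigma_{3k+2}=2A\sqrt{s_k}$, so $a_k\in K^+$ and $b_k\in K^-$.

For large $k$, therefore, $x_k$ is the sum of $p+a_k\in B$ and $-e_1+b_k\in B\cap C$. Also $d(x_k;C)\ge t(x_k)=1$. Hence $d(x_k;C)=1$ and $m(x_k)\le1$.

For such $k$, let $y_k\in P^0(x_k;C)$ be arbitrary. Both $y_k$ and $x_k-y_k$ lie in $B$, so (3.5) gives
$$a=x_k-y_k-p\in K^+,\qquad b=y_k+e_1\in K^-,\qquad a+b=2h_k.$$
Each of $a,b$ is positive or in $N$. Consequently $e_1^*,\dots,e_{3k}^*$ vanish at both.

Put $\xi=e_{3k+1}^*(a)$ and $\zeta=e_{3k+1}^*(b)$, so that $\xi,\zeta\ge0$ and $\xi+\zeta=2s_k$. The constraints of index $3k+2$ read
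$$e^*_{3k+2}(a)\ge-A\sqrt\xi,\qquad e^*_{3k+2}(b)\ge-A\sqrt\zeta.$$
Adding them gives $\sqrt\xi+\sqrt\zeta\ge2\sqrt{s_k}$. This forces $\xi=\zeta=s_k$, with equality in both constraints. The constraint of index $3k+3$ for $b$ now gives
$$e^*_{3k+3}(y_k)\ge ks_k-2A\sqrt{s_k}=\eta-2A\sqrt{s_k}. \tag{3.6}$$

Suppose $y_k\to y$. Then $e_j^*(y)=0$ for every $j\ge2$, so $|e^*_{3k+3}(y_k)|\le M\|y_k-y\|\to0$. This contradicts (3.6). Thus no selection of $P^0(\cdot;C)$ is continuous at $p-e_1$. ∎

*Remark 3.3.* By [12, Theorem 5.1], every closed subspace of the renormed space has $\varepsilon$-approximate minimal metric selections for all $\varepsilon>0$. The hypotheses on $C$ cannot be weakened. Indeed, (1) implies $X\in(P)$, and then every finite dimensional subspace has a minimal metric selection by [12, Theorem 5.4].

## 4. Flat Points of the Unit Ball

For $u\in U$ consider the linear subspace
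$$E_u=\{v\in X: u+sv,\ u-sv\in U\text{ for some }s>0\},$$
which is parallel to the smallest face of $U$ containing $u$. We call $u$ *flat of order $k$* if $E_u$ has finite codimension $k$. The flat points of order zero are the interior points of $U$. If $u=(1-\lambda)z+\lambda z'$ with $z,z'\in U$ and $0<\lambda<1$, then
$$E_u\supset E_z+E_{z'}+\mathbb R(z-z'). \tag{4.1}$$

The gauge of $(U-u)\cap(u-U)$ makes $E_u$ a Banach space continuously embedded in $X$. If $u$ is flat, the open mapping theorem therefore shows that $E_u$ is closed and that $U-u$ contains a neighborhood of $\theta$ in $E_u$.

**Theorem 4.1.** *Let $X\in(R_f)$ and let $u\in S$ not be an $H$-point. Suppose that, for some closed subspace $Y_0$ of finite codimension, $u+Y_0$ contains no flat point. Then some closed subspace of $X$ has no metric selection.*

*Proof.* Put $Q=U-u$, and choose a weakly null sequence $\langle w_n\rangle$ in $Q$ bounded away from $\theta$. Take norming functionals of the $w_n$, pass to a weakly convergent subsequence, subtract its limit and rescale. After relabeling, this gives a weakly null sequence $\langle\varphi_n\rangle$ in $X^*$ with $\varphi_n(w_n)=1$.

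*Claim.* Let $Y\subset Y_0$ be a closed subspace of finite codimension, let $G\subset Y$ be a finite dimensional subspace, and let $\varepsilon>0$. For infinitely many $n$ there is $c\in Y$ with $\|c-w_n\|<\varepsilon$ such that $\varphi_n>1/2$ on $Q\cap(w_n+G+\mathbb Rc)$.

Suppose not. Choose $y_n\in Y$ with $y_n-w_n\to\theta$, and fix $v\in Y$ with $\|v\|<\varepsilon$. For all large $n$ there are $g_n\in G$ and $s_n\in\mathbb R$ such that
$$q_n=w_n+g_n-s_n(y_n-v)\in Q,\qquad\varphi_n(q_n)\le1/2.$$
The numbers $r_n=\|g_n\|+|s_n|$ are bounded. Otherwise, along a subsequence, $r_n^{-1}(g_n-s_n(y_n-v))\to\theta$. Applying $\varphi_n$ gives $s_n/r_n\to0$, and then $g_n/r_n\to\theta$, which is absurd.

We may thus assume $g_n\to g$ and $s_n\to s$. Since $\varphi_n(q_n)\to1-s$, we have $s\ge1/2$. The weak limit $g+sv$ of $\langle q_n\rangle$ lies in $Q$. As $\theta\in Q$, it follows that $v/2\in Q+G$.

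Hence for each $v\in Y$ with $\|v\|<\varepsilon/2$ there are $g_+,g_-\in G$ such that $g_++v$ and $g_--v$ lie in $Q$. Their midpoint $\bar g$ lies in $Q\cap G$. Fix a relative interior point $g_0$ of $Q\cap G$. By (4.1),
$$2v+g_+-g_-\in E_{u+\bar g}\subset E_{u+g_0}.$$
Thus $Y\subset E_{u+g_0}+G$, so $u+g_0$ is a flat point in $u+Y_0$. This contradiction proves the claim.

We now construct closed subspaces $Y_0\supset Y_1\supset\cdots$ of finite codimension, indices $n_1<n_2<\cdots$, and vectors $c_k$ such that
$$c_1,\dots,c_k\in Y_k,\qquad\|c_k-w_{n_k}\|<1/k,\qquad\varphi_{n_k}>1/2\ \text{ on }Q\cap(w_{n_k}+Y_k).$$
At step $k$, obtain $n_k$ and $c_k$ from the claim with $Y=Y_{k-1}$, $G=\operatorname{span}\{c_1,\dots,c_{k-1}\}$ and $\varepsilon=1/k$. Some $\psi\in X^*$ strictly separates the weakly compact convex set $Q\cap\{\varphi_{n_k}\le1/2\}$ from $w_{n_k}+G+\mathbb Rc_k$. It vanishes on $G+\mathbb Rc_k$, and we put $Y_k=Y_{k-1}\cap\ker\psi$.

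Let $C=\bigcap_kY_k$ and $x_k=u+w_{n_k}-c_k$. Then $x_k\to u$. Since $c_k\in C$, we have $d(x_k;C)\le1$. If $f$ were a metric selection for $C$, the vectors $x_k-f(x_k)-u$ would lie in $Q\cap(w_{n_k}+Y_k)$, so that
$$\varphi_{n_k}(x_k-f(x_k)-u)>1/2.$$
But these vectors would converge in norm, while $\langle\varphi_n\rangle$ is weakly null. ∎

**Lemma 4.2.** *Suppose the orders of the flat points of $U$ are bounded, and $u\in U$ is not flat. Then $u+Y$ contains no flat point for some closed subspace $Y$ of finite codimension.*

*Proof.* Assume the contrary, and let $k(Y)$ be the least order of a flat point in $u+Y$. Choose $Y$ with $k(Y)$ maximal and a flat point $p\in u+Y$ of order $k(Y)$. Applying (4.1) to midpoints and using minimality, we get
$$z-p\in E_p\quad\text{and}\quad E_z\subset E_p\qquad\text{for all }z\in U\cap(u+Y).$$
The convex set $F=(U-u)\cap E_p$ has $p-u$ as an interior point relative to $E_p$. Since $u$ is not flat, $\theta$ is a relative boundary point. Hence some $\psi\in X^*$ is nonnegative on $F$ and does not vanish identically on $E_p$.

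Let $z\in U\cap(u+(Y\cap\ker\psi))$ and $v\in E_z$. Then $z-u\pm sv\in F$ for some $s>0$, so $\psi(v)=0$. Thus $E_z$ is a proper subspace of $E_p$. Hence $k(Y\cap\ker\psi)>k(Y)$, a contradiction. ∎

**Lemma 4.3.** *If $X\in(P)$ and $u\in S$ is flat, then $\|z\|=d(z;E_u)$ for all $z$ near $u$.*

*Proof.* By property (P), the closed convex symmetric sets
$$\{v\in E_u:\ \|z\pm v/j\|\le\|z\|\text{ whenever }\|z-u\|\le1/j\},\qquad j\ge1,$$
cover $E_u$. By Baire's theorem one of them is a neighborhood of $\theta$ in $E_u$. By convexity its defining inequalities are equalities. So each $z$ near $u$ is a local, hence global, minimizer of the norm on $z+E_u$. ∎

**Lemma 4.4.** *Let $X\in(R_f)\cap(P)$. Then $P(\cdot;C)$ and $P^0(\cdot;C)$ are l.s.c. in each of the following cases:*

(a) *$C$ is a closed subspace, and every point of $S$ is an $H$-point or flat;*

(b) *$C\in CC(X)$ has property (P), and every point of $S$ is an $H$-point or flat of order one.*

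*Proof.* We apply Lemma 2.2, first to $\Gamma=P(\cdot;C)$ and then to $\Gamma=P^0(\cdot;C)$. Let $x_n\to x$, where we may assume $x\notin C$. Along a subsequence, choose $y_n\in\Gamma(x_n)$ converging weakly to some $y$. Then $y\in P(x;C)$.

When $\Gamma=P^0(\cdot;C)$, the lower semicontinuity of $P(\cdot;C)$, proved first, gives $\limsup m(x_n)\le m(x)$. So in that case $y\in P^0(x;C)$ and $\|y_n\|\to\|y\|$.

If $u=(y-x)/\|y-x\|$ is an $H$-point, then $y_n\to y$. Assume therefore that $u$ is flat, and of order one in case (b).

(a) If $\Gamma=P(\cdot;C)$, put $E=E_u$. If $\Gamma=P^0(\cdot;C)$, we may also assume that $y\ne\theta$ and that $y/\|y\|$ is flat, since otherwise $y_n\to y$. We then put $E=E_u\cap E_{y/\|y\|}$. Choose $g_n\in C\cap E$ with $y_n'=y_n-g_n\to y$. By Lemma 4.3 and homogeneity, eventually
$$\|y_n'-x_n\|=d(y_n-x_n;E_u)\le\|y_n-x_n\|.$$
When $\Gamma=P^0(\cdot;C)$ we likewise get $\|y_n'\|\le\|y_n\|$. Thus $y_n'\in\Gamma(x_n)$ eventually.

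(b) By Lemma 4.3 the norm agrees near $y-x$ with a linear functional $\psi$. Local minimizers of convex functions are global. Hence there is an open neighborhood $V$ of $y$ such that, for $x'$ near $x$, the set $P(x';C)\cap V$ consists of the minimizers of $\psi$ on $C$ that lie in $V$. This set is independent of $x'$, so $y\in P(x_n;C)$ eventually. If $y\in P^0(x;C)$, then $y$ is also a local, hence global, minimizer of the norm on $P(x_n;C)$. Thus $y\in\Gamma(x_n)$ eventually. ∎

**Theorem 4.5.** *Consider the following statements about a Banach space $X$.*

(1) *$X\in(R_f)\cap(P)$, and every point of $S$ is an $H$-point or flat;*

(2) *every closed subspace has a minimal metric selection;*

(3) *$P(\cdot;C)$ is l.s.c. for every closed subspace $C$.*

*Then* (1) ⇒ (2) ⇒ (3). *If the orders of the flat points of $U$ are bounded, then* (3) ⇒ (1).

*Proof.* (1) ⇒ (2) follows from Lemma 4.4(a) and Michael's theorem, and (2) ⇒ (3) was noted in Section 2.

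(3) ⇒ (1). The theorems of James and Brown give $X\in(R_f)\cap(P)$. By Michael's theorem every closed subspace has a metric selection. Lemma 4.2 and Theorem 4.1 now show that every point of $S$ which is not flat is an $H$-point. ∎

Thus every norm with the two properties in Theorem 3.2 has flat points of arbitrarily large order. For rotund spaces Theorem 4.5 reduces to the connection between continuous metric projections and $(H)$ (cf. [10, 14]), for which we claim no novelty.

For convex sets we obtain a characterization with no assumption on the orders.

**Theorem 4.6.** *For a Banach space $X$ the following statements are equivalent.*

(1) *$X\in(R_f)\cap(P)$, and every point of $S$ is an $H$-point or flat of order one;*

(2) *every $C\in CC(X)$ with property (P) has a minimal metric selection;*

(3) *$P(\cdot;C)$ is l.s.c. for every $C\in CC(X)$ with property (P).*

*Proof.* Lemma 4.4(b) and Michael's theorem show that (1) implies (2) and (3).

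Assume (2) or (3). Then all closed subspaces have l.s.c. metric projections, so $X\in(R_f)\cap(P)$. Moreover, every set with property (P) has a metric selection. If $X$ is finite dimensional, all points of $S$ are $H$-points. Otherwise, by Theorem 4.5, it suffices to exclude flat points of order at least two.

Suppose $u\in S$ is such a point. Let $\|\psi\|=\psi(u)=1$, so that $E_u\subset\ker\psi$, and choose $e\in\ker\psi\setminus E_u$. Changing the sign of $e$ if necessary, we have $\|u+se\|>1$ for all $s>0$.

Take an infinite dimensional separable closed subspace $W\subset E_u$ and an injective compact operator $J:W\to\ell_2$. Its range is not closed, so we can choose $a\in\overline{JW}\setminus JW$. Define
$$C=\{ru+se+w:\ r,s\in\mathbb R,\ w\in W,\ r\ge\|sa+Jw\|_2^2\}.$$
The map $(s,w)\mapsto sa+Jw$ is injective. Hence the midpoint of two distinct points of $C$ is interior to $C$ in $\mathbb Ru\oplus\mathbb Re\oplus W$. So $C$ has property (P), and it has a metric selection $f$. Applying $\psi$ shows that $P(-u;C)=\{\theta\}$.

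Let $x=-u-\tau e$ with $\tau>0$ small. Then $f(x)=ru+se+w$ is close to $\theta$. By Lemma 4.3, for $(r',w')$ near $(r,w)$,
$$\|r'u+se+w'-x\|=d\big((1+r')u+(s+\tau)e;\,E_u\big).$$
The right side is independent of $w'$ and convex in $r'$. It is less than $1/2$ at $r'=-1$ and at least $1/2$ at $r'=-1/2$. Hence it is strictly increasing for $r'\ge-1/2$.

It follows that $r=\|sa+Jw\|_2^2$ and that $w$ is a local, hence global, minimizer of $w'\mapsto\|sa+Jw'\|_2$ on $W$. The infimum of this function is zero. Therefore $sa+Jw=\theta$, and so $f(x)=\theta$.

On the other hand, $c=\rho^2\|a\|_2^2u-\rho e$ belongs to $C$. Since $\|x\|>1$, convexity gives, for small $\rho>0$,
$$\|c-x\|\le\rho^2\|a\|_2^2+\|x\|-\frac\rho\tau(\|x\|-1)<\|x\|.$$
Thus $\theta\notin P(x;C)$, a contradiction. ∎

*Examples 4.7.* The following spaces all belong to $(R_f)\cap(P)$.

(1) The space $\ell_2\oplus_\infty\mathbb R$ satisfies the conditions of Theorem 4.6, although its hyperplane $\ell_2$ is not approximatively compact.

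(2) The space $\ell_2\oplus_\infty\mathbb R^2$, with $\mathbb R^2$ Euclidean, satisfies the conditions of Theorem 4.5 but not those of Theorem 4.6.

(3) The sphere of $\ell_2\oplus_\infty\ell_2$ has no flat points and has points which are not $H$-points. By Lemma 4.2 and Theorem 4.1, some closed subspace has no metric selection.

## 5. Approximate Minimal Selections in Nonreflexive Spaces

We turn to the hypothesis of reflexivity in [12, Theorem 5.1]. The proof of the first part below follows [12, Remarks 5.2]. In the second part we prescribe the quotient ball and the fibers over it. For earlier constructions of this general kind see [3, 11].

**Theorem 5.1.** *Let $C$ be a closed subspace of a Banach space $X$.*

(1) *Suppose $C$ is reflexive or has codimension at most one. If $P(\cdot;C)$ is l.s.c., then $C$ has an $\varepsilon$-approximate minimal metric selection for every $\varepsilon>0$.*

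(2) *Suppose $C$ is nonreflexive and has codimension at least two. Given $\delta>0$ and $M\ge1$, there is a norm with $\|x\|'\le\|x\|\le(1+\delta)\|x\|'$ for which $P(\cdot;C)$ is l.s.c., but every metric selection $f$ satisfies*
$$\sup_{x\in X}\big(\|f(x)\|'-M\,m(x)\big)=\infty,$$
*where $m$ is computed in the new norm.*

*Proof.* (1) The case $C=X$ is trivial. If $C$ is reflexive, $m$ is lower semicontinuous by weak compactness. If $C=\ker t$ with $\|t\|=1$, then $P(x;C)=x-t(x)\{u\in U:t(u)=1\}$, so $m$ is Lipschitz. In either case the multifunction
$$x\mapsto\overline{\{y\in P(x;C):\|y\|<m(x)+\varepsilon\}}$$
is l.s.c., and Michael's theorem applies.

(2) Put $\beta=\delta/5$. Let $q:X\to Z=X/C$ be the quotient map and $U_Z$ the closed unit ball of $Z$. Choose $z_0\in Z$ and a norm one functional $\psi$ on $Z$ with $\psi(z_0)=\|z_0\|=1+2\beta$. The set $V=\operatorname{conv}(U_Z\cup\{z_0,-z_0\})$ is closed, and each of its points has the form
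$$z=\pm(1-\lambda)z_0+\lambda z',\qquad z'\in U_Z,\quad0\le\lambda\le1. \tag{5.1}$$
In particular, $\psi$ attains its maximum on $V$ only at $z_0$.

Since $\dim Z\ge2$, there are boundary points $z_n\ne z_0$ of $V$ with $z_n\to z_0$. Choose $u_0$ with $qu_0=z_0$ and $\|u_0\|<1+3\beta$, and choose $v_n\to\theta$ with $qv_n=z_n-z_0$. Discarding finitely many terms, assume $\psi(z_n)>0$ and $\|u_0+v_n\|\le1+3\beta$.

Fix $w\in C$ with $\|w\|=\beta$, and fix $0<\eta<\beta/(M(1+\delta))$. By James's theorem, the ball $\{y\in C:\|y-w\|\le\eta\}$ contains a decreasing sequence of nonempty closed convex sets $F_n$ with empty intersection. Choose $y_n\in F_n$ and put
$$u_n=u_0+v_n+y_n\quad(n\ge1),$$
$$D=\overline{\operatorname{conv}}\big((1+\beta)U\cup\{\pm u_n:n\ge0\}\big),\qquad B=D\cap q^{-1}(V).$$
Then $U\subset B\subset(1+\delta)U$. Let $\|\cdot\|'$ be the norm with unit ball $B$.

For $z\in V$ put $R(z)=D\cap q^{-1}(z)$. Every point of $U_Z$ has a preimage in $\operatorname{int}D$. By (5.1), $R(z)$ is therefore nonempty, and it meets $\operatorname{int}D$ when $z\neq\pm z_0$. Hence $V$ is the new quotient ball, and in the new norm
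$$P(x;C)=x-d\,R(qx/d)\qquad\text{whenever }d=d(x;C)>0. \tag{5.2}$$

We show that $R$ is l.s.c. on $V$. At $z\ne\pm z_0$ this holds because $R(z)\cap\operatorname{int}D$ is dense in $R(z)$ and $q$ is open. If $z\to z_0$ in $V$, applying $\psi$ to (5.1) shows that the sign is eventually positive and that $\lambda\to0$. Since $R(z)\supset(1-\lambda)R(z_0)+\lambda R(z')$ and $D$ is bounded, $R$ is l.s.c. at $z_0$, and by symmetry at $-z_0$. By (5.2), $P(\cdot;C)$ is l.s.c. off $C$. At points of $C$ this is automatic.

Next we show that $R(z_0)=\{u_0\}$. Let $u\in R(z_0)$ and fix $k\geq 1$. On all generators of $D$ we have $\psi q\le\psi(z_0)$. On those other than $u_0,u_k,u_{k+1},\dots$, the supremum of $\psi q$ is strictly smaller. Hence
$$u\in\overline{\operatorname{conv}}\{u_0,u_k,u_{k+1},\dots\}.$$
As this holds for every $k$ and $v_n\to\theta$, there are $\lambda_k\in[0,1]$ and $a_k\in F_k$ with $\lambda_ka_k\to u-u_0$. If $u\ne u_0$, a subsequence of $\langle\lambda_k\rangle$ has a positive limit. The corresponding $a_k$ then converge to a point of $\bigcap_kF_k$, which is impossible.

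Finally, put $x=u_0+w$ and $x_n=x+v_n$. By (5.2), $P(x;C)=\{w\}$, whereas $w-y_n\in P(x_n;C)$. Thus $m(x_n)\le\eta$. For a metric selection $f$ and $\rho>0$ we have $f(\rho x_n)\to\rho w$, and so
$$\liminf_n\big(\|f(\rho x_n)\|'-M\,m(\rho x_n)\big)\ge\rho\Big(\frac{\beta}{1+\delta}-M\eta\Big).$$
The right side tends to infinity with $\rho$. ∎

A closed subspace of codimension two in a nonreflexive space is nonreflexive. Taking $M=1$ therefore gives the following.

**Corollary 5.2.** *Let $\varepsilon>0$. A Banach space is reflexive if and only if, for every equivalent norm, each closed subspace with l.s.c. metric projection has an $\varepsilon$-approximate minimal metric selection.*
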